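\documentclass[11pt, a4paper]{article}
\usepackage{amsmath, amssymb, amsthm, booktabs}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Av}{\mathrm{Av}}

\title{Comparing Probabilistic Classifiers: The Number of Crossing Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When two probability forecasts are re-calibrated by the pool-adjacent-violators (PAV) algorithm, their receiver operating characteristic (ROC) curves cross exactly as often as their Murphy curves. We ask how large this number is on a test set of size $n$. For forecasts of equal, positive skill it grows like $n^{1/6}$. After rescaling it converges in distribution to a weighted local time of a Gaussian process, with a constant that comes from Chernoff's distribution. For forecasts without skill it is asymptotic to $(2 - 16/(3\pi)) \log n$, regardless of the event frequency. Both laws allow the forecasts to be dependent. In the worst case, the number of crossing points is exactly two less than the largest possible number of PAV bins, and hence of order $n^{2/3}$.
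\end{abstract}

\section{Introduction}

Competing probability forecasts for a binary outcome are routinely compared by drawing two curves in one diagram. If one curve lies on the better side of the other throughout, the comparison is settled for all users. If the curves cross, the ranking depends on the decision at hand, and each crossing point marks a reversal.

In their triptych of diagnostic graphics, Dimitriadis et al.\ (2023) recommend the concave ROC curve, which belongs to the forecast after re-calibration by the PAV algorithm (Fawcett and Niculescu-Mizil, 2007). They also prove that the ROC curves of two calibrated forecasts cross as often as their Murphy curves (Ehm et al., 2016). Delong and W\"uthrich (2026) extend this identity to real-valued outcomes. Since PAV re-calibrated forecasts are calibrated in sample, every test set of size $n$ comes with a single number $N_n$ that counts the reversals in either display.

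How large is $N_n$? The identity is silent on this, yet the answer is needed to judge whether a tangle of curves calls for any explanation other than chance. Table \ref{tab:summary} summarizes our findings. The main results are the two limit laws for forecasts of equal quality, where every crossing point is an effect of sampling.

\begin{table}[h]
\centering
\small
\caption{The number of crossing points on a test set of size $n$.} \label{tab:summary}
\begin{tabular}{lll}
\toprule
Setting & Number of crossing points & Statement \\
\midrule
Worst case & $\sim 3 \, (n/(2\pi))^{2/3}$ & Theorem \ref{thm:worst} \\
Equal, positive skill & $n^{1/6}$ times a weighted Gaussian local time & Theorem \ref{thm:equal} \\
No skill & $\sim (2 - 16/(3\pi)) \log n$ & Theorem \ref{thm:null} \\
\bottomrule
\end{tabular}
\end{table}

The closest earlier work counts the bins of a single isotonic fit. Their expected number is logarithmic in the absence of signal (Sparre Andersen, 1954) and $O(n^{1/3})$ in Gaussian regression (Meyer and Woodroofe, 2000). Rossellini et al.\ (2026) find the exact maximum for binary data, in the tradition of Jarn\'ik (1926). Bin counts give upper bounds on $N_n$, but they yield neither the exponent $\frac16$ nor the constant in the logarithmic law. That crossings of a smoothed random path approximate local time is a theme of Wschebor and collaborators; see Wschebor (2006) and, for kernel smoothed empirical processes, Berzin et al.\ (2003). In our problem the smoothing is nonlinear and chosen by the data, and the count is taken at a single level of a lattice path. Durot et al.\ (2013) study the $L_1$ distance between isotonic estimators from independent samples, and one of our steps is a first order version of their result for paired samples. We are not aware of previous limit theorems for $N_n$.

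Section \ref{sec:polygons} describes the geometry and the worst case. Sections \ref{sec:equal} and \ref{sec:null} present the limit laws, and Section \ref{sec:discussion} closes with open problems. The main text states the findings informally, as facts. Rigorous versions are proved in Appendix \ref{app:proofs}.

\section{Crossing points are intersections of lattice polygons} \label{sec:polygons}

Consider a record with $n_1$ events and $n_0 = n - n_1$ non-events. For forecast $i \in \{1,2\}$, let $\hat x_{i1} \le \cdots \le \hat x_{in}$ be the PAV re-calibrated values. Let $\Gamma_i$ be the continuous function on $[0,n]$ that starts at zero and has slope $\hat x_{ik}$ on $(k-1,k]$. Its graph is a convex polygonal line from $(0,0)$ to $(n,n_1)$ with corners in $\mathbb{Z}^2$. Each edge represents one bin of the CORP reliability diagram (Dimitriadis et al., 2021). The concave ROC curve is the affine image
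\[
t \mapsto \left( 1 - \frac{t - \Gamma_i(t)}{n_0}, \; 1 - \frac{\Gamma_i(t)}{n_1} \right)
\]
of this polygon, so we study the difference $\Delta = \Gamma_1 - \Gamma_2$.

A \emph{crossing point} is a maximal interval $[u,v] \subset (0,n)$ of zeros of $\Delta$, usually a single point, such that $\Delta$ has opposite signs on its two sides. Its \emph{location} is $u$. We write $N_n(I)$ for the number of crossing points with $u/n \in I$, and $N_n = N_n([0,1])$. By Lemma 1 and Theorem 2 of Dimitriadis et al.\ (2023), applied to the empirical distribution, $N_n$ is also the number of sign changes in the difference of the Murphy curves of the two re-calibrated forecasts.

Each polygon has its own corners, so one might expect up to twice as many crossing points as a single forecast can have bins. Theorem \ref{thm:worst} shows otherwise.

\begin{fact}
For given outcomes, the largest possible number of crossing points is two less than the largest possible number of bins.
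\end{fact}

From here on, the record is an independent sample from the distribution $\Q$ of $(X_1,X_2,Y)$, where the forecasts have continuous distribution functions $F_1$ and $F_2$. Only ranks matter, so we put
\[
U_i = F_i(X_i) \quad \text{and} \quad q_i(c) = \Q(Y = 1 \mid U_i = c).
\]
The population ROC curves agree if, and only if, $q_1 = q_2$ almost everywhere. If they are concave and cross transversally, the empirical count is eventually correct away from the endpoints, as we note after Lemma \ref{lem:stable}. The delicate case is that of a tie.

\section{Equal skill generates crossing points at the rate $n^{1/6}$} \label{sec:equal}

Suppose that $q_1 = q_2 = q$, and write $\Q(U_1 \in \mathrm{d}u, U_2 \in \mathrm{d}v, Y = y) = g_y(u,v) \dd u \dd v$. We call $\Q$ \emph{regular} on a compact interval $J$ if $q$ is continuously differentiable with $q' > 0$ on $J$, and $g_0$ and $g_1$ are bounded and bounded away from zero on $J \times J$. We use two conditions.
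\begin{itemize}
\item[(E)] $\Q$ is regular on every compact interval in $(0,1)$.
\item[(E$^+$)] $\Q$ is regular on $[0,1]$.
\end{itemize}
Let $G$ be the continuous centered Gaussian process with covariance $\E[f_c f_{c'}]$, where
\begin{equation} \label{eq:f}
f_c = (Y - q(c)) \left( \one(U_1 \le c) - \one(U_2 \le c) \right),
\end{equation}
and let $\sigma^2(c) = \E f_c^2$. Chernoff's distribution is the law of the minimizer of $W(t) + t^2$, where $W$ is two-sided Brownian motion. For independent $Z$ and $Z'$ with this law, put
\begin{equation} \label{eq:rho}
\gamma = \E |Z - Z'| \quad \text{and} \quad \rho(c) = \gamma \left( 4 q(c) (1 - q(c)) q'(c) \right)^{1/3}.
\end{equation}
The quantiles in Groeneboom and Wellner (2001) give $\gamma \approx 0.58$. The weighted local time of $G$ at zero is
\begin{equation} \label{eq:Lambda}
\Lambda(I) = \lim_{\varepsilon \downarrow 0} \Lambda_\varepsilon(I), \quad \text{where} \quad \Lambda_\varepsilon(I) = \frac{1}{2\varepsilon} \int_I \rho(c) \, \one(|G(c)| \le \varepsilon) \dd c.
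\end{equation}

\begin{fact}
For forecasts of equal, positive skill, $n^{-1/6} N_n(I)$ converges in distribution to $\Lambda(I)$, and
\begin{equation} \label{eq:mean}
\E N_n(I) \sim \frac{n^{1/6}}{\sqrt{2\pi}} \int_I \frac{\rho(c)}{\sigma(c)} \dd c.
\end{equation}
\end{fact}

Theorem \ref{thm:equal} proves this for compact intervals $I \subset (0,1)$ under (E), and for $I = [0,1]$ under (E$^+$). For intuition, the slope of $\Delta$ is a difference of two isotonic estimates, and so is of order $n^{-1/3}$. Thus $\Delta$ travels a distance of order $n^{2/3}$ within a band of width $n^{1/2}$, and passes a typical level about $n^{1/6}$ times. The main work lies in showing that zero behaves like the levels near it.

For an illustration, let $a_1$ and $a_2$ be independent standard normal variates, let $Y$ have event probability $\Phi(a_1 + a_2)$, where $\Phi$ is the standard normal distribution function, and let $X_i = \Phi(a_i/\sqrt2)$. Each forecaster makes ideal use of one of two sources of information, and (E) holds. For an example under (E$^+$), let $U_1$ and $U_2$ be independent, and let $Y$ have event probability $\frac12 + \beta(U_1 + U_2 - 1)$, where $0 < \beta < \frac12$. Then $q(c) = \frac12 + \beta(c - \frac12)$ and $\sigma^2(c) = 2c(1-c)q(c)(1-q(c))$, so that
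\[
\E N_n \sim \gamma \sqrt{\pi} \, (n\beta^2)^{1/6} \int_0^1 \frac{(1 - \beta^2(2c-1)^2)^{-1/6}}{\pi \sqrt{c(1-c)}} \dd c.
\]
The integral lies between 1 and 1.05, and $\gamma\sqrt\pi \approx 1.03$.

\section{Lack of skill generates a universal logarithmic law} \label{sec:null}

When neither forecast discriminates, the weight in \eqref{eq:rho} vanishes. We then use the following condition.
\begin{itemize}
\item[(N)] $q_1 = q_2 = p$ for a constant $p \in (0,1)$, and both $\Q(U_1 \le \varepsilon, U_2 \le \varepsilon)$ and $\Q(U_1 > 1 - \varepsilon, U_2 > 1 - \varepsilon)$ are $o(\varepsilon)$ as $\varepsilon \downarrow 0$.
\end{itemize}
The second requirement is tail independence. It holds for every copula with a bounded density and for every nondegenerate Gaussian copula. Some such requirement is needed, since identical forecasts never cross.

\begin{fact}
For tail independent forecasts without skill,
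\[
\frac{N_n}{\log n} \to 2 - \frac{16}{3\pi} = 0.3023\ldots
\]
\end{fact}

Theorem \ref{thm:null} gives the rigorous version. In contrast to the previous section, the limit is not random, and it depends on neither $p$ nor the copula. The proof shows that the crossing points accumulate at the two ends of the ROC curves, at a constant rate on the logarithmic scale.

\section{Discussion} \label{sec:discussion}

Two equally good forecasts do not look alike in the way one might expect. Their concave ROC curves approach each other, but cross ever more often. Under (E$^+$) or (N), the probability that one re-calibrated forecast dominates the other on the test set tends to zero. Repeated crossings therefore need not signal that different users are served best by different forecasts.

Our results are first order asymptotics, and they concern the Murphy curves of the re-calibrated forecasts, rather than those of the original ones. We do not know the rate at which the probability of dominance decays. It would also be interesting to connect the two limit laws by letting skill vanish as $n$ grows, in the spirit of Kieffer and Rohde (2025), and to allow for serial dependence.

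\appendix

\section{Rigorous statements and proofs} \label{app:proofs}

A \emph{vertex} is a point of $(0,n)$ at which $\Gamma_1$ or $\Gamma_2$ changes slope; in counts we add up the two polygons. The vertices cut $(0,n]$ into \emph{pieces} $(u,v]$ on which $\Delta$ is linear. A \emph{hit} at level $x$ is a point at which $\Delta$ equals $x$ and has nonzero left derivative $\Delta'$. The location of a crossing point is a hit at level zero. Conversely, a hit at level zero in $(0,n)$ is a crossing point unless it is a vertex. As a piece has at most one hit per level,
\begin{equation} \label{eq:hits}
\text{an interval with $V$ vertices contains at most $V + 1$ hits at any given level.}
\end{equation}

\subsection{Deterministic results}

\begin{theorem} \label{thm:worst}
Fix outcomes with $0 < n_1 < n$, and let $d$ be the largest number of distinct PAV values that a forecast can have. Then the maximum of $N_n$ over all pairs of forecasts equals $d - 2$. The maximum over all records of size $n$ is $3(n/(2\pi))^{2/3} + O(n^{1/3} \log n)$.
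\end{theorem}

\begin{proof}
A \emph{chain} is a sequence of lattice points from $(0,0)$ to $(n,n_1)$ whose edges have strictly increasing slopes in $[0,1]$. Every chain is the polygon of a forecast: for each edge $(r,s)$, form a bin of $s$ events and $r - s$ non-events, and predict $s/r$ there. So $d \ge 2$ is the largest number of edges in a chain.

Suppose that $N = N_n \ge 1$. Choose $N + 1$ components of $\{\Delta \ne 0\}$ with alternating signs. In each of them the lower polygon has a corner, because otherwise it would be a chord of the upper one. Call these corners $P_1, \ldots, P_{N+1}$, and add $P_0 = (0,0)$ and $P_{N+2} = (n,n_1)$. The points $P_{j-1}$ and $P_{j+1}$ lie on the polygon that passes strictly above $P_j$. By convexity, $P_j$ is strictly below the segment between them. The first and last edges are chords of $\Gamma_1$ or $\Gamma_2$, so all slopes are in $[0,1]$. We have found a chain with $N + 2$ edges, whence $N \le d - 2$.

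Conversely, take a chain $P_0, \ldots, P_d$. Let $\Gamma_1$ use its endpoints and its points of odd index, and $\Gamma_2$ its endpoints and its points of even index. Then $\Delta$ alternates in sign at the $d - 1$ interior points, so $N_n \ge d - 2$. Finally, Theorem 1 and Remark 1 of Rossellini et al.\ (2026) state that the maximum of $d$ over all binary outcomes is $3(n/(2\pi))^{2/3} + O(n^{1/3} \log n)$.
\end{proof}

\begin{lemma} \label{lem:stable}
For $i = 1, 2$, let convex functions $h_{ni}$ converge to $h_i$ uniformly on a neighborhood of $[a,b]$. Suppose that $h_1 - h_2$ has exactly $k$ zeros in $[a,b]$, all in $(a,b)$, and that $h_1$ and $h_2$ are differentiable with distinct derivatives at each of them. Then for large $n$ the function $h_{n1} - h_{n2}$ has exactly $k$ zeros in $[a,b]$, and it changes sign at each.
\end{lemma}

\begin{proof}
If $t$ is one of the zeros and $t_n \to t$, the one-sided derivatives of $h_{ni}$ at $t_n$ converge to $h_i'(t)$ (Rockafellar, 1970, Theorem 24.5). So on a small fixed neighborhood of $t$, the difference is eventually strictly monotone, with opposite signs at the ends. Outside these neighborhoods it is eventually bounded away from zero.
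\end{proof}

If $q_1$ and $q_2$ are continuous and nondecreasing, the Glivenko--Cantelli theorem shows that $\Gamma_i(nc)/n \to \int_0^c q_i$ uniformly, almost surely. Hence $N_n([a,b]) = k$ eventually, whenever $[a,b] \subset (0,1)$ and the limits satisfy the condition of the lemma. This is the claim made in Section \ref{sec:polygons}.

\subsection{Tools from isotonic regression}

Let $S_i(k)$ be the number of events among the $k$ cases with the smallest values of $U_i$, interpolated linearly. Let $\Av_i(u,v)$ be the mean outcome over ranks $u, \ldots, v$. It is classical (Robertson et al., 1988, Chapter 1) that $\Gamma_i$ is the greatest convex minorant of $S_i$, and that
\begin{equation} \label{eq:minmax}
\hat x_{ik} = \max_{u \le k} \min_{v \ge k} \Av_i(u,v) = \min_{v \ge k} \max_{u \le k} \Av_i(u,v).
\end{equation}
Moreover, $k$ is a vertex of $\Gamma_i$ if, and only if,
\begin{equation} \label{eq:vertex}
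\max_{u \le k} \Av_i(u,k) < \min_{v > k} \Av_i(k+1,v).
\end{equation}
We also use the \emph{restriction principle}: if a minorant touches its path at $u < v$, then it is unchanged on $[u,v]$ when the path is restricted to an interval that contains $[u,v]$.

For sums $T_r$ of $r$ independent centered Bernoulli variables and $\delta > 0$, Hoeffding's lemma makes $\exp(4\delta T_r - 2\delta^2 r)$ a supermartingale. The maximal inequality gives
\begin{equation} \label{eq:Hoeffding}
\Q(T_r \ge \delta r \text{ for some } r \ge r_0) \le \exp(-2\delta^2 r_0),
\end{equation}
and the same holds for $-T_r$.

\begin{lemma} \label{lem:Andersen}
The number $V$ of vertices of the minorant for $r$ independent, identically distributed binary outcomes satisfies $\E V \le \log r$ and $\E 2^V \le r + 1$.
\end{lemma}

\begin{proof}
Add independent noise, uniform on $[0, r^{-3}]$, to the outcomes. Distinct averages differ by at least $r^{-2}$, so by \eqref{eq:vertex} every vertex survives. For increments with a continuous law, the number of edges is distributed as a sum of independent Bernoulli variables with means $1, \frac12, \ldots, \frac1r$ (Sparre Andersen, 1954). Both bounds follow.
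\end{proof}

\subsection{Equal skill}

Assume (E), and fix a compact interval $I \subset (0,1)$ of positive length. Let $J \subset (0,1)$ be a compact interval with $I$ in its interior; under (E$^+$) take $J = [0,1]$ instead. Put $m = \lceil n^{2/3} \rceil$ and $w = \lceil m \log n \rceil$. The positive constants $C$ and $\kappa$ may change from line to line, and $n$ is large. An event is \emph{negligible} if its probability decays faster than every power of $n$. All counts below are bounded by powers of $n$, so negligible events do not affect our moment bounds.

\begin{lemma} \label{lem:local}
Let $k < k'$ be integers in $nJ \cap [m, n-m]$, and let $t > 0$.
\begin{enumerate}
\item[(a)] $\Q(n^{1/3} |\hat x_{ik} - q(k/n)| > C + t) \le 2e^{-2t^2} + 2e^{-2n^{1/3}}$. In particular, $n^{1/3} |\hat x_{1k} - \hat x_{2k}|$ has uniformly bounded fourth moments.
\item[(b)] If $k' - k \ge tm$, then $\Gamma_i$ has no vertex in $[k,k']$ with probability at most $Ce^{-\kappa t^2} + 4e^{-2n^{1/3}}$.
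\item[(c)] Outside a negligible event, every interval of length at most $m$ in $nJ$ contains at most $2 \log^2 n$ vertices.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Dvoretzky--Kiefer--Wolfowitz inequality, the order statistics of $U_i$ satisfy
\begin{equation} \label{eq:DKW}
\max_j |U_{i(j)} - j/n| \le n^{-1/3},
\end{equation}
except with probability $2e^{-2n^{1/3}}$. Condition on values of $U_i$ for which \eqref{eq:DKW} holds. The ranked outcomes are then independent with nondecreasing means $q(U_{i(j)})$. For $|j - k| \le m + 3$ these means are within $Cn^{-1/3}$ of $q(k/n)$.

For part (a), take $v = k + m$ in \eqref{eq:minmax} for the upper bound and $u = k - m + 1$ for the lower bound. Then apply \eqref{eq:Hoeffding} with $\delta = tn^{-1/3}$ and $r_0 = m$. Part (b) follows from (a), because the absence of a vertex forces $\hat x_{ik} = \hat x_{ik'}$, whereas $q(k'/n) - q(k/n) \ge \kappa t n^{-1/3}$.

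For part (c), note from \eqref{eq:vertex} that the vertices in the interval remain vertices when only a surrounding stretch of $m + 3$ outcomes is kept. The likelihood ratio of this stretch, relative to identically distributed outcomes with one of its means, has second moment at most $(1 + Cn^{-2/3})^{m+3} \le C$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:Andersen}, the stretch has more than $\log^2 n$ vertices with probability at most $C(m \, 2^{-\log^2 n})^{1/2}$. Now sum over the stretches and over $i$.
\end{proof}

The next lemma describes $\Delta$ on the large and on the small scale. Define
\[
G_n(c) = n^{-1/2} \Delta(nc), \qquad \zeta_n(c) = n^{1/3} |\Delta'(nc)|, \qquad \mu_n(\mathrm{d}c) = \zeta_n(c) \dd c.
\]

\begin{lemma} \label{lem:limits}
(a) $G_n \to G$ in distribution in $C(I)$. (b) For every interval $I' \subset I$, we have $\mu_n(I') \to \int_{I'} \rho$ in $L^2$.
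\end{lemma}

\begin{proof}
(a) Let $\mathbb{G}_n$ be the empirical process of the sample. With $u = U_{i(k)}$,
\[
S_i(k) = n \int_0^u q + \sqrt n \, \mathbb{G}_n[Y \one(U_i \le u)] \quad \text{and} \quad \sqrt n \, (u - k/n) = -\mathbb{G}_n[\one(U_i \le u)].
\]
Both classes of functions are Donsker. Hence, uniformly in $c \in J$,
\begin{equation} \label{eq:expansion}
S_i(nc) = n \int_0^c q + \sqrt n \, \mathbb{G}_n[(Y - q(c)) \one(U_i \le c)] + o_P(\sqrt n).
\end{equation}
By Lemma \ref{lem:local}(b), outside a negligible event $\Gamma_i$ consists on $nI$ of chords of $S_i$ that span at most $w$ ranks. The first term in \eqref{eq:expansion} deviates from such chords by $O(w^2/n) = o(\sqrt n)$. The second deviates by $o_P(\sqrt n)$, by asymptotic equicontinuity. So \eqref{eq:expansion} holds for $\Gamma_i$ on $I$, and $G_n(c) = \mathbb{G}_n f_c + o_P(1)$ uniformly. As $\E f_c = 0$, the claim follows.

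(b) For $c \in I$, consider the local processes
\[
Z_{i,c}(t) = n^{-1/3} \left( S_i(nc + tn^{2/3}) - S_i(nc) - q(c) \, t n^{2/3} \right).
\]
Condition on the values of $U_i$, and use $\max_j |U_{i(j)} - j/n| = O_P(n^{-1/2})$. The functional central limit theorem shows that $Z_{i,c}$ converges in distribution, locally uniformly, to
\begin{equation} \label{eq:parabola}
\sqrt{q(c)(1 - q(c))} \, W(t) + \tfrac12 q'(c) t^2.
\end{equation}
We claim that the limits for distinct pairs $(i,c)$ are independent. The number of cases with $U_i \le c + tn^{-1/3}$ is $nc + tn^{2/3} + O_P(\sqrt n)$. So, by asymptotic equicontinuity,
\[
Z_{i,c}(t) = n^{-1/3} \sum_{l=1}^n (Y_l - q(c)) \left( \one(U_{il} \le c + tn^{-1/3}) - \one(U_{il} \le c) \right) + o_P(1).
\]
These sums are jointly asymptotically normal by Lindeberg's theorem. As the joint density is bounded on $J \times J$, their covariances for distinct $(i,c)$ are $O(n^{1/3} \cdot n^{-2/3})$. This proves the claim.

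The minorant of $Z_{i,c}$ has left slope $n^{1/3}(\hat x_{i \lceil nc \rceil} - q(c))$ at zero. By Lemma \ref{lem:local}(b) and the restriction principle, restricting the path to $[-A,A]$ changes this slope with a probability whose upper limit tends to zero as $A \to \infty$. The same holds for \eqref{eq:parabola}. On $[-A,A]$ the slope is a continuous functional at almost every limit path, whose minorant is linear near zero. Finally, the slope for \eqref{eq:parabola} is distributed as $(4q(c)(1-q(c))q'(c))^{1/3} Z$, with $Z$ following Chernoff's distribution (Brunk, 1970; Groeneboom and Wellner, 2001).

Thus for $c \ne c'$ the four slopes converge jointly to independent variables of this form. By Lemma \ref{lem:local}(a), $\E \zeta_n(c) \to \rho(c)$ and $\E [\zeta_n(c) \zeta_n(c')] \to \rho(c) \rho(c')$, both boundedly. Integration over $c$ and $c'$ completes the proof.
\end{proof}

Lemma \ref{lem:limits} controls the number of hits averaged over a band of levels. The next lemma is the key step, as it permits the passage to a single level. Its proof uses cases that one forecast ranks low and the other ranks high. Their outcomes move the intervening part of $\Delta$ up or down without changing its shape.

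\begin{lemma} \label{lem:levels}
Let $M(x)$ be the number of hits at the integer level $x$ in $nI$. Then $\E |M(0) - N_n(I)| \to 0$, and
\begin{equation} \label{eq:levels}
\E (M(x) - M(0))^2 \le C |x|^{1/2} n^{1/12} + C n^{1/6} \log^3 n.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: Localization.} Partition $nI$ into $O(n^{1/3})$ blocks of length between $m/2$ and $m$. The \emph{window} of a block $B$ is its $w$-neighborhood, rounded outward to integers. Let $\Delta_B$ be the difference of the minorants of $S_1$ and $S_2$ restricted to the window. Let $V_B$ be the number of their vertices in $B$, let $M_B(x)$ be the number of hits of $\Delta_B$ at level $x$ in $B$, and put $H_B = \sum_{x \in \mathbb{Z}} M_B(x)$.

By Lemma \ref{lem:local}(b) and the restriction principle, outside a negligible event the restricted minorants agree with $\Gamma_1$ and $\Gamma_2$ near $B$, for all $B$. Then $M(x) = \sum_B M_B(x)$. Counting piece by piece gives $H_B \le \int_B |\Delta_B'| + V_B + 1$, so parts (a) and (c) of Lemma \ref{lem:local} yield
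\begin{equation} \label{eq:H}
\E H_B^2 \le C n^{2/3}.
\end{equation}
If neither rank of a case lies in the window, its outcome enters $\Delta_B$ only through an additive integer. Such an outcome affects neither $H_B$ nor $V_B$.

\emph{Step 2: Random shifts.} Let $J_-$ and $J_+$ be fixed closed intervals of positive length in $J \setminus I$, to the left and to the right of $I$. Let $\mathcal{A}$ be the set of cases with $(U_1,U_2) \in J_- \times J_+$. Call blocks $B < B'$ \emph{far} if their distance $d$ is at least $4w$. For a far pair, let $\mathcal{A}'$ be the set of cases with $U_2 \in J_+$ and with $nU_1$ in the middle third of the gap between the two windows.

By the lower bound on the density and binomial tail bounds, outside a negligible event we have \eqref{eq:DKW} for both forecasts, $|\mathcal{A}| \ge \kappa n$, and $|\mathcal{A}'| \ge \kappa d$ for all far pairs. This event depends on the forecasts only, and we restrict all expectations below to it. An outcome in $\mathcal{A}$ is then added to every $\Delta_B$. An outcome in $\mathcal{A}'$ is added to $\Delta_{B'}$ and does not enter $\Delta_B$.

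Given all the forecasts, the outcomes are independent, and those in $\mathcal{A}$ and $\mathcal{A}'$ have means bounded away from 0 and 1. A sum $T$ of $r$ such outcomes has $|\E e^{\mathrm{i}sT}| \le e^{-\kappa r s^2}$ for $|s| \le \pi$. Fourier inversion gives, for all integers $a$ and $x$,
\begin{equation} \label{eq:smooth}
\Q(T = a) \le \frac{C}{r^{1/2}}, \qquad |\Q(T = a + x) - \Q(T = a)| \le C \min\left( \frac{1}{r^{1/2}}, \frac{|x|}{r} \right) \le \frac{C|x|^{1/2}}{r^{3/4}}.
\end{equation}
Let $\mathcal{F}$ and $\mathcal{F}'$ be generated by all the data except for the outcomes in $\mathcal{A}$ and in $\mathcal{A}'$, respectively. If $T$ is the sum over $\mathcal{A}$, then $M_B(x) = h(x - T)$, where the function $h \ge 0$ is $\mathcal{F}$-measurable and sums to $H_B$. The analogous statement holds for $B'$, $\mathcal{A}'$, and $\mathcal{F}'$. Writing $\xi_B = M_B(x) - M_B(0)$, we obtain from \eqref{eq:smooth} that
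\begin{equation} \label{eq:conditional}
\E[M_B(x) \mid \mathcal{F}] \le C n^{-1/2} H_B \quad \text{and} \quad \left| \E[\xi_{B'} \mid \mathcal{F}'] \right| \le C |x|^{1/2} d^{-3/4} H_{B'}.
\end{equation}

The same argument bounds the expected number of vertices in $B$ at which $\Delta_B = 0$ by $Cn^{-1/2} \E V_B$. Summing over $B$ gives $\E |M(0) - N_n(I)| \le Cn^{-1/6} \log^2 n$, which is the first claim.

\emph{Step 3: Second moments.} For a far pair, $\xi_B$ is $\mathcal{F}'$-measurable and $H_{B'}$ is $\mathcal{F}$-measurable. Conditioning first on $\mathcal{F}'$ and then on $\mathcal{F}$, and using \eqref{eq:conditional} and \eqref{eq:H}, we find
\begin{align*}
|\E[\xi_B \xi_{B'}]| & \le C |x|^{1/2} d^{-3/4} \, \E[\, |\xi_B| H_{B'}] \\
& \le C |x|^{1/2} d^{-3/4} n^{-1/2} \, \E[H_B H_{B'}] \le C |x|^{1/2} d^{-3/4} n^{1/6}.
\end{align*}
The sum of $d^{-3/4}$ over far pairs is at most $C (n/m) \sum_{j \le 2n/m} (jm)^{-3/4} \le C n^{-1/12}$. This gives the first term in \eqref{eq:levels}.

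There are $O(n^{1/3} \log n)$ other pairs, including those with $B = B'$. For these, $|\xi_{B'}| \le C \log^2 n$ outside a negligible event, by \eqref{eq:hits} and Lemma \ref{lem:local}(c). Also $\E |\xi_B| \le Cn^{-1/6}$, by \eqref{eq:conditional} and \eqref{eq:H}. This gives the second term.
\end{proof}

We next check that the local time exists, by the standard second moment method for occupation densities (Geman and Horowitz, 1980).

\begin{lemma} \label{lem:localtime}
The limit \eqref{eq:Lambda} exists in $L^2$ and has mean $(2\pi)^{-1/2} \int_I \rho/\sigma$. Under (E$^+$) this holds for all subintervals of $[0,1]$, and $\Lambda([0,1]) > 0$ almost surely.
\end{lemma}

\begin{proof}
Let $c < c'$ divide $J$ into consecutive intervals $J_1, J_2, J_3$ of lengths $x, y, z$. The indicator differences in $f_c$ and $f_{c'}$ equal $(1,0)$ on $J_1 \times J_2$, $(0,1)$ on $J_2 \times J_3$, and $(1,1)$ on $J_1 \times J_3$. Conditioning on $(U_1,U_2)$ gives
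\[
\mathrm{Var}(s f_c + t f_{c'}) \ge \kappa \left( s^2 xy + t^2 yz + (s+t)^2 xz \right).
\]
The form in parentheses has determinant $xyz(x+y+z)$. So the density of $(G(c), G(c'))$ is at most $C(xyz)^{-1/2}$, which is integrable in $(c,c')$. By dominated convergence, $\E[\Lambda_\varepsilon \Lambda_{\varepsilon'}]$ has a limit as $\varepsilon, \varepsilon' \downarrow 0$, which proves convergence in $L^2$. The mean follows in the same way from $\sigma^2(c) \ge \kappa x(y+z)$.

Under (E$^+$), the density bound gives $\E \Lambda([0,\delta])^2 \le C\delta$ for $\delta \le \frac12$. The bound $\sigma^2(c) \le 2c$ gives $\E \Lambda([0,\delta]) \ge \kappa \sqrt\delta$. By the Cauchy--Schwarz inequality, the decreasing events $\{\Lambda([0,1/j]) > 0\}$ have an intersection of positive probability. Realize $G(c)$ as the integral of $f_c$ against Gaussian white noise whose control measure is the law of $(U_1,U_2,Y)$. For $c \le 1/j$ this involves only the noise on $\{\min(U_1,U_2) \le 1/j\}$, and these sets shrink to a null set. By Kolmogorov's zero--one law the intersection has probability one.
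\end{proof}

\begin{theorem} \label{thm:equal}
Suppose that (E) holds and $I \subset (0,1)$ is a compact interval of positive length, or that (E$^+$) holds and $I = [0,1]$. Then $n^{-1/6} N_n(I) \to \Lambda(I)$ in distribution, and \eqref{eq:mean} holds. In the second case the limit is almost surely positive.
\end{theorem}

\begin{proof}
First let $I \subset (0,1)$, fix $\varepsilon > 0$, and put
\[
\Lambda_{n,\varepsilon} = \frac{1}{2\varepsilon} \, \mu_n \{ c \in I : |G_n(c)| \le \varepsilon \}.
\]
By Fubini's theorem, the set where $|G| = \varepsilon$ almost surely has Lebesgue measure zero. So Lemma \ref{lem:limits} and the continuous mapping theorem give $\Lambda_{n,\varepsilon} \to \Lambda_\varepsilon(I)$ in distribution. The means converge too, since $\mu_n(I)$ is bounded in $L^2$.

On each piece, the number of hits at integer levels $|x| \le \varepsilon \sqrt n$ differs by at most one from the integral of $|\Delta'| \, \one(|\Delta| \le \varepsilon \sqrt n)$. By Lemma \ref{lem:local}(c), outside a negligible event,
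\[
\sum_{|x| \le \varepsilon \sqrt n} M(x) = 2 \varepsilon n^{2/3} \Lambda_{n,\varepsilon} + O(n^{1/3} \log^2 n).
\]
The sum has $2\varepsilon\sqrt n + O(1)$ terms. By Lemma \ref{lem:levels}, each is within $(C\varepsilon^{1/4} + o(1)) \, n^{1/6}$ of $N_n(I)$ in $L^1$, uniformly in $x$. Therefore
\[
\limsup_{n \to \infty} \E \left| n^{-1/6} N_n(I) - \Lambda_{n,\varepsilon} \right| \le C \varepsilon^{1/4}.
\]
Letting $\varepsilon \downarrow 0$ and using Lemma \ref{lem:localtime} proves the convergence of the laws and of the means.

Under (E$^+$) it remains to control the ends. Fix $\delta \le \frac14$. By \eqref{eq:hits} and Lemma \ref{lem:local}(c), the expected number of crossing points in $[0,4w]$ is $O(\log^3 n)$. Partition $(4w, \delta n]$ into blocks as in Lemma \ref{lem:levels}. The bound \eqref{eq:H} holds for them with a constant that is free of $\delta$, since $J = [0,1]$. For a block $B$ that starts at $k$, replace $\mathcal{A}$ by the cases with $U_1 \le k/(2n)$ and $U_2 \ge \frac12$. Outside a negligible event there are at least $\kappa k$ of them, and their two ranks lie on opposite sides of the window. So \eqref{eq:smooth} gives $\E M_B(0) \le C k^{-1/2} n^{1/3}$. Summing over the blocks,
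\[
\limsup_{n \to \infty} n^{-1/6} \, \E N_n([0,\delta]) \le C \sqrt\delta.
\]
The right end is symmetric. As $\Lambda([\delta, 1-\delta]) \to \Lambda([0,1])$ in $L^1$, the proof is completed by letting $\delta \downarrow 0$.
\end{proof}

\subsection{No skill}

Let $K$ be the greatest convex minorant of standard Brownian motion on $[0,\infty)$. Write $\varphi$ for the standard normal density and $\bar\Phi = 1 - \Phi$. We use two known results. First, $K$ is piecewise linear, with vertices that accumulate at zero and infinity only, and the absolute slopes of its edges form a Poisson process with intensity $\mathrm{d}s/s$ (Groeneboom, 1983, Theorem 2.1). Second, consider the concave majorant $-K$ at time one. Its slope $a$, the intercept $b$ of its tangent, and its distance $y$ from the path have joint density $4y(a+b+y)\varphi(a+b+y)$ on $(0,\infty)^3$ (Ouaki and Pitman, 2022, Proposition 1.2). Integrating out $y$, we see that
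\begin{equation} \label{eq:density}
(-K(1), -K'(1)) \text{ has density } 4\bar\Phi(x) \text{ at } (x,a), \text{ for } 0 < a < x.
\end{equation}

\begin{lemma} \label{lem:Brownian}
Let $K_1$ and $K_2$ be independent copies of $K$. Let $v$ be their total number of vertices in $[1,e]$, and let $\nu$ be the number of zeros of $D = K_1 - K_2$ there. Almost surely, $K_1$ and $K_2$ satisfy the condition of Lemma \ref{lem:stable} on $[1,e]$ and have no vertex at $1$ or $e$. Moreover,
\[
\E v = 1 \quad \text{and} \quad \E \nu = 1 - \frac{8}{3\pi}.
\]
\end{lemma}

\begin{proof}
To an edge of $K$ with slope $-s$ and right endpoint $\tau$, assign the point $-2\log s$ and the mark $\log(s^2 \tau)$. By Brownian scaling this marked point process is stationary, and its intensity is $\frac12$. Shifting each point by its mark preserves the intensity. So the points $\log \tau$ are stationary with intensity $\frac12$. Hence $\E v = 1$, and a fixed time is almost surely not a vertex.

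By independence and \eqref{eq:density}, almost surely $D$ vanishes at no vertex, nor at $1$ or $e$. So both functions are linear near each zero, with distinct slopes. It follows that
\[
\nu = \lim_{\varepsilon \downarrow 0} \frac{1}{2\varepsilon} \int_1^e |D'(t)| \, \one(|D(t)| \le \varepsilon) \dd t.
\]
This is Kac's counting formula, and the expression under the limit is at most $v + 1$. Its mean is $\int_1^e t^{-1} \psi(\varepsilon/\sqrt t) \dd t$ by scaling, where $\psi(\varepsilon) = (2\varepsilon)^{-1} \E[\, |D'(1)| \, \one(|D(1)| \le \varepsilon)]$. Dominated convergence and \eqref{eq:density} give
\[
\E \nu = \psi(0+) = \int_0^\infty 16 \, \bar\Phi(x)^2 \int_0^x \!\! \int_0^x |a - a'| \dd a \dd a' \dd x = \frac{16}{3} \int_0^\infty x^3 \bar\Phi(x)^2 \dd x = \frac83 b_4,
\]
where $b_k = \int_0^\infty x^k \varphi(x) \bar\Phi(x) \dd x$. Now $b_0 = \frac18$, and integration by parts gives $b_k = (k-1) b_{k-2} - \frac{1}{4\pi}$ for $k = 2$ and $k = 4$. Thus $b_4 = \frac38 - \frac1\pi$.
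\end{proof}

\begin{theorem} \label{thm:null}
Under (N), $N_n / \log n \to 2 - 16/(3\pi)$ in $L^1$.
\end{theorem}

\begin{proof}
\emph{Step 1: Brownian limits.} Let $r \to \infty$ with $r/n \to 0$, and put
\[
T_{i,r}(t) = \frac{S_i(rt) - prt}{\sqrt{p(1-p)r}}, \qquad 0 \le t \le n/r.
\]
For each $i$ the ranked outcomes are independent and identically distributed, so $T_{i,r}$ converges to Brownian motion. By asymptotic equicontinuity,
\[
T_{i,r}(t) = \frac{1}{\sqrt{p(1-p)r}} \sum_{l=1}^n (Y_l - p) \, \one(U_{il} \le rt/n) + o_P(1).
\]
These sums are centered and satisfy Lindeberg's condition. The covariance between the two forecasts at times $s$ and $t$ is at most $C(n/r) \, \Q(U_1 \le rs/n, U_2 \le rt/n)$, which tends to zero by (N). For a second scale $r'$ with $r \ll r' \ll n$, covariances across the scales are $O(\sqrt{r/r'})$. So the four processes converge jointly to independent Brownian motions.

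Their minorants converge jointly as well. Indeed, fix $t_0$, choose $s > 0$ small, and then choose $A$ large. With probability close to one, the Brownian path plus $st$ has a smaller minimum on $[0,A]$ than on $[0,t_0]$, and is positive beyond $A$. The first property passes to $T_{i,r}(t) + st$ by weak convergence, and the second holds for it by \eqref{eq:Hoeffding}. The global minimizer then lies in $(t_0,A]$, and the minorant touches the path there. By the restriction principle, on $[0,t_0]$ the minorant agrees with that of the path on $[0,A]$, which is a continuous functional.

\emph{Step 2: Counts on a single scale.} Let $L$ be the largest integer with $e^L < n/2$, so that $L \sim \log n$. The \emph{cells} are the intervals $(e^j, e^{j+1}]$ for $0 \le j < L$, together with their mirror images under $t \mapsto n - t$. Let $\nu_B$ and $v_B$ be the numbers of crossing points and of vertices in the cell $B$.

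Take $B = (e^j, e^{j+1}]$ with $j \to \infty$ and $L - j \to \infty$, and apply Step 1 with $r = e^j$. In a Skorokhod representation, Lemmas \ref{lem:stable} and \ref{lem:Brownian} give $\nu_B = \nu$ eventually. Also $\liminf v_B \ge v$, since functions that are linear near a point cannot converge to one with a vertex there. For two such cells whose indices drift apart, the crossing counts are asymptotically independent. The same statements hold for mirror cells, as is seen by replacing $(U_i, Y)$ by $(1 - U_i, 1 - Y)$.

Fix an integer $R \ge 1$. The preceding statements hold along all such sequences of cells, so averaging means and covariances over the cells at each end yields
\begin{gather}
\frac{1}{\log n} \sum_B \min(\nu_B, R + 1) \to 2 \, \E \min(\nu, R + 1) \quad \text{in } L^2, \label{eq:truncated} \\
\liminf_{n \to \infty} \frac{1}{\log n} \sum_B \E \min(v_B, R) \ge 2 \, \E \min(v, R). \label{eq:Fatou}
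\end{gather}

\emph{Step 3: Removal of the truncation.} The cells cover $(0,n)$ except for three intervals. Let $v_*$ be the number of vertices in those. By Lemma \ref{lem:Andersen}, the expected number of all vertices is at most $2 \log n$. As $\E v = 1$, the Brownian limit accounts for all of this bound, and subtracting \eqref{eq:Fatou} gives
\[
\limsup_{n \to \infty} \frac{1}{\log n} \, \E \Big[ v_* + \sum_B (v_B - R)_+ \Big] \le 2 \, \E (v - R)_+.
\]
On the other hand, \eqref{eq:hits} implies that
\[
0 \le N_n - \sum_B \min(\nu_B, R + 1) \le 3 + v_* + \sum_B (v_B - R)_+.
\]
Combining these bounds with \eqref{eq:truncated} and letting $R \to \infty$, we conclude that $N_n / \log n \to 2 \, \E \nu = 2 - 16/(3\pi)$ in $L^1$.
\end{proof}

\section*{References}

\small
\begin{list}{}{\leftmargin 1.5em \itemindent -1.5em \itemsep 0pt}
\item Berzin, C., Le\'on, J. R. and Ortega, J. (2003). Convergence of non-linear functionals of smoothed empirical processes and kernel density estimates. \emph{Statistics}, 37.
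\item Brunk, H. D. (1970). Estimation of isotonic regression. In \emph{Nonparametric Techniques in Statistical Inference}. Cambridge University Press.
\item Delong, \L. and W\"uthrich, M. (2026). Measures of predictive accuracy, miscalibration and discrimination. arXiv:2605.12679.
\item Dimitriadis, T., Gneiting, T. and Jordan, A. I. (2021). Stable reliability diagrams for probabilistic classifiers. \emph{Proceedings of the National Academy of Sciences}, 118.
\item Dimitriadis, T., Gneiting, T., Jordan, A. I. and Vogel, P. (2023). Evaluating probabilistic classifiers: The triptych. arXiv:2301.10803.
\item Durot, C., Groeneboom, P. and Lopuha\"a, H. P. (2013). Testing equality of functions under monotonicity constraints. \emph{Journal of Nonparametric Statistics}, 25.
\item Ehm, W., Gneiting, T., Jordan, A. and Kr\"uger, F. (2016). Of quantiles and expectiles: Consistent scoring functions, Choquet representations and forecast rankings. \emph{Journal of the Royal Statistical Society Series B}, 78.
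\item Fawcett, T. and Niculescu-Mizil, A. (2007). PAV and the ROC convex hull. \emph{Machine Learning}, 68.
\item Geman, D. and Horowitz, J. (1980). Occupation densities. \emph{Annals of Probability}, 8.
\item Groeneboom, P. (1983). The concave majorant of Brownian motion. \emph{Annals of Probability}, 11.
\item Groeneboom, P. and Wellner, J. A. (2001). Computing Chernoff's distribution. \emph{Journal of Computational and Graphical Statistics}, 10.
\item Jarn\'ik, V. (1926). \"Uber die Gitterpunkte auf konvexen Kurven. \emph{Mathematische Zeitschrift}, 24.
\item Kieffer, D. and Rohde, A. (2025). The weak-feature-impact phase transition of the NPMLE in monotone binary regression. arXiv:2504.09564.
\item Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. \emph{Annals of Statistics}, 28.
\item Ouaki, M. and Pitman, J. (2022). Markovian structure in the concave majorant of Brownian motion. \emph{Electronic Journal of Probability}, 27. arXiv:2105.11042.
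\item Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). \emph{Order Restricted Statistical Inference}. Wiley.
\item Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.
\item Rossellini, R., Barber, R. F., Ren, Z. and Soloff, J. A. (2026). An analysis of binary isotonic regression: Degrees of freedom and implications for calibration. arXiv:2607.27301.
\item Sparre Andersen, E. (1954). On the fluctuations of sums of random variables II. \emph{Mathematica Scandinavica}, 2.
\item Wschebor, M. (2006). Smoothing and occupation measures of stochastic processes. \emph{Annales de la Facult\'e des Sciences de Toulouse}, 15.
\end{list}

\end{document}
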